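\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fQ}{\mathcal{Q}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}

\title{A Short Count of the Condensed Orientations\\ of Neural Networks at Initial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a neural network (NN) is trained from small initialization, the input weights of its hidden neurons gather on a few orientations. Zhou, Zhou, Luo, Zhang and Xu showed that, for an activation function of multiplicity $p$, the maximal number of roots of the leading-order condensation equation is $2p$, provided that $p=1$ or that the layer has one-dimensional input. In this work, we give a proof of a few lines that needs no backpropagation formula and does not solve the equation. Whatever the rest of the network is, the roots are the critical points of one homogeneous polynomial of degree $p$ on the unit sphere. A linear function has two of them, and a trigonometric polynomial of degree $p$ has at most $2p$. The proof also covers the roots at which the original calculation divides by zero, and it shows that $2p$ is attained for every $p$.
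\end{abstract}

\section{Introduction}

A wide NN trained from small weights often behaves like a narrow one, because many neurons of a layer turn to the same orientation \citep{maennel2018,luo2021}. This phenomenon, called condensation, is one candidate explanation for the good generalization of over-parameterized NNs.

\citet{zhou2022} discovered that the number of orientations in the initial stage is tied to the multiplicity $p$ of the activation function. Their main theoretical result, Proposition 1 of that paper, gives the maximal number $2p$ in two cases. Its proof derives the backpropagation formula of a deep network, expands it, and pulls a sample-independent factor out of the sum over the data. It then normalizes the velocity to get a fixed-point equation. For one-dimensional input, it goes on to divide the two coordinates of this equation, clear denominators, count slopes, and convert slopes back to orientations. The answer $2p$, however, involves neither the depth nor the data, so it is natural to ask \textbf{how little of the network one has to know in order to count the orientations.}

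In this work, we show that it is enough to know that the loss depends on an input weight only through the outputs of its own neuron. We make two contributions.
\begin{itemize}
\item We prove the proposition, for any layer of a network of any depth, by counting the critical points of one scalar polynomial whose coefficients are never computed. None of the steps listed above is needed.
\item We make the statement exact. The bound holds whenever the leading-order equation is not identically satisfied, this proviso is necessary, and the bound is attained.
\end{itemize}

\section{Related works}

The result, the notion of multiplicity and the leading-order equation are due to \citet{zhou2022}. Theirs is the only proof of the proposition that we know of, and it is the one referred to in the survey of \citet{xu2025}. For $p=1$, \citet{chen2023} address the harder question of the time a two-layer NN needs to condense.

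Describing early alignment by a scalar function on a sphere is an established idea, which we borrow. \citet{maennel2018} use it for two-layer ReLU NNs, and \citet{kumar2024a,kumar2024b} develop it for homogeneous NNs under the name of neural correlation function. For ReLU NNs with one-dimensional input, \citet{xu2026} write such a function in terms of the angle and bound the number of its extrema by four times the sample size.

The critical points of a homogeneous polynomial on the sphere are also known as the real eigenvectors of a symmetric tensor. \citet{cartwright2013} count complex eigenvectors in all dimensions by algebraic geometry, and \citet{kozhasov2017} shows that they can all be real, starting from the example $\cos p\varphi$ that we also use. Closest to our Case 2 is \citet[proof of Theorem 3.2]{maccioni2016}, who differentiates a polynomial in two variables along the circle to bound the number of real eigenvectors from below. The upper bound on the zeros of a trigonometric polynomial is classical. Thus the ingredients below are known, and our contribution is the short route from the network to them. No result of these papers is used in the proof.

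\section{Preliminary: Neural networks and the condensation equation}\label{sec:prelim}

A fully connected NN with $L$ hidden layers and input $\vx\in\sR^{m_0}$ is given by
\[
\vx^{[0]}=(\vx,1),\qquad
\vx^{[l]}=\bigl(\sigma(\mW^{[l]}\vx^{[l-1]}),1\bigr)\quad(1\le l\le L),\qquad
f_{\vtheta}(\vx)=\va\cdot\vx^{[L]},
\]
where $\mW^{[l]}\in\sR^{m_l\times(m_{l-1}+1)}$ and $\vtheta$ collects all parameters. On data $(\vx_i,y_i)_{i=1}^n$, the residuals are $e_i=f_{\vtheta}(\vx_i)-y_i$, the loss is $R=\frac1{2n}\sum_i e_i^2$, and training follows $\dot{\vtheta}=-\nabla R$. The following definition and assumptions are those of \citet{zhou2022}.

\begin{defi}[multiplicity]
The multiplicity of $\sigma$ is the least $p\ge1$ such that $\kappa:=\sigma^{(p)}(0)/p!\neq0$.
\end{defi}

\begin{assump}\label{as:small}
All pre-activations tend to zero with the scale of the initialization.
\end{assump}

\begin{assump}\label{as:taylor}
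Taylor's formula applies to $\sigma'$ at the origin, so that $\sigma'(t)=p\kappa\,t^{p-1}+o(t^{p-1})$.
\end{assump}

\textbf{Condensation.} Fix neuron $j$ of layer $k$. Its input weight $\vw$ is row $j$ of $\mW^{[k]}$, and its input on sample $i$ is $\vz_i=\vx_i^{[k-1]}\in\sR^{m_{k-1}+1}$. Write $\vw=r\vu$ with $r>0$ and $\|\vu\|=1$. Then $r\dot{\vu}=\dot{\vw}-(\dot{\vw}\cdot\vu)\vu$, so the orientation is at rest exactly when
\begin{equation}\label{eq:P}
\fP\vw:=\dot{\vw}-(\dot{\vw}\cdot\vu)\vu=0 .
\end{equation}

\textbf{Leading order.} The loss depends on $\vw$ only through the $n$ numbers $h_i=\sigma(\vw\cdot\vz_i)$. With $c_i=\partial R/\partial h_i$, the chain rule gives
\begin{equation}\label{eq:chain}
\dot{\vw}=-\sum_{i=1}^n c_i\,\sigma'(\vw\cdot\vz_i)\,\vz_i .
\end{equation}
Keeping the leading term of $\sigma'$ turns \eqref{eq:P} into
\begin{equation}\label{eq:Q}
\fQ\vw:=\vv-(\vv\cdot\vu)\vu=0,
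\qquad\text{where}\quad
\vv=-p\kappa\sum_{i=1}^n c_i\,(\vw\cdot\vz_i)^{p-1}\vz_i .
\end{equation}
As in \citet{zhou2022}, this is the direction field at one training step: the $c_i$ and $\vz_i$ are held fixed, and the unknown is the orientation. A \emph{root} is a unit vector $\vu$ satisfying \eqref{eq:Q}. The amplitude plays no role, since $\fQ(r\vu)=r^{p-1}\fQ\vu$.

We allow \emph{arbitrary} real $c_i$ and arbitrary $\vz_i\in\sR^{m_{k-1}+1}$ in \eqref{eq:Q}, so it makes no difference whether they are kept exact or are replaced by leading terms of their own. In particular, the operator $\fQ$ of \citet{zhou2022} is the special case $c_i=b\,e_i/n$, where $b$ is the scalar written $(\bm{E}^{[k+1:L]}\va)_j$ there.

\section{Initial condensation in two examples}\label{sec:examples}

Before the analysis, we look at two small examples that a complete count has to accommodate. Both use a two-layer NN ($L=1$) with one-dimensional input and $p=2$. For such a network $\vz_i=(x_i,1)$ and $c_i=a_je_i/n$. If $a_j\ne0$, the labels can therefore be chosen to produce any values of the $c_i$.

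\subsection{A field that vanishes identically}\label{sec:degenerate}

Take $x_1=1$, $x_2=-1$ and $c_1=c_2=1$. Then $\vv=-4\kappa\vw$, and every orientation is a root. Any finite bound must therefore exclude $\fQ\equiv0$. The original proof does so tacitly, when it normalizes a vector and when it counts the roots of a polynomial.

\subsection{Roots with zero velocity}\label{sec:lost}

Take a single sample $x_1=0$ with $c_1=1$. Then $\vv=-2\kappa(0,w_2)$, and the roots are $(0,\pm1)$ and $(\pm1,0)$. At the last two, both $\vv$ and $u_2$ vanish. They are missed by the fixed-point equation $\vu=\pm\vv/\|\vv\|$, and also by any equation for the slope $u_1/u_2$.

\section{Analysis of the number of condensed orientations}\label{sec:theory}

We now state Proposition 1 of \citet{zhou2022}, with the proviso of Sec.~\ref{sec:degenerate} made explicit.

\begin{prop}\label{prop:main}
Under Assumptions \ref{as:small} and \ref{as:taylor}, let $p=1$ or $m_{k-1}=1$, and let $\fQ\not\equiv0$. Then the leading-order condensation equation \eqref{eq:Q} has at most $2p$ roots. The number $2p$ is attained in both cases.
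\end{prop}

\begin{proof}
Put
\[
H(\vw)=\sum_{i=1}^n c_i\,(\vw\cdot\vz_i)^p .
\]
Since $\vv=-\kappa\nabla H$, equation \eqref{eq:Q} says that the tangential part of $\nabla H(\vu)$ is zero. So the roots are the critical points of $H$ on the unit sphere, and $H$ is not constant there because $\fQ\not\equiv0$.

\textbf{Case 1: $p=1$.} Here $H(\vu)=\vg\cdot\vu$ with $\vg\neq0$. Its critical points are the two poles $\pm\vg/\|\vg\|$.

\textbf{Case 2: $m_{k-1}=1$.} The sphere is a circle, and the roots are the zeros in $[0,2\pi)$ of the derivative of
\[
T(\varphi)=H(\cos\varphi,\sin\varphi).
\]
As $H$ has degree $p$, both $T$ and $T'$ are linear combinations of $\E^{\I s\varphi}$ with integers $|s|\le p$. Hence $\E^{\I p\varphi}T'(\varphi)$ is a nonzero polynomial of degree at most $2p$ in $\E^{\I\varphi}$, and it has at most $2p$ zeros.

To attain the bound in Case 2, take a two-layer NN with $a_j\ne0$ and $p+1$ distinct inputs $x_i$. The powers $(x_iw_1+w_2)^p$ span the homogeneous polynomials of degree $p$, because their coefficients $\binom ps x_i^s$ form a Vandermonde matrix with rescaled columns. We can thus choose the labels, and with them the $c_i=a_je_i/n$, so that $H=\operatorname{Re}\,(w_1+\I w_2)^p$. Then $T=\cos p\varphi$ has exactly $2p$ critical points.
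\end{proof}

\begin{rmk}[Other architectures]
The upper bound uses the network only through \eqref{eq:chain}. It therefore holds as it stands for any differentiable loss, for vector outputs, with residual connections, and with a different activation in each layer. In the last case, $p$ is the multiplicity of the neuron's own activation.
\end{rmk}

\begin{rmk}[The neurons of a layer share their roots]\label{rmk:shared}
In their proof for $p=1$, \citet{zhou2022} also observe that the two roots do not depend on the neuron. This can be read off from $H$ for every $p$. When $c_i=b\,e_i/n$, the neuron enters $H$ only through the factor $b$, and a nonzero factor does not move critical points. Appendix~\ref{app:limit} checks that the $c_i$ take this form as the initialization tends to zero. Proposition~\ref{prop:main} does not depend on that check.
\end{rmk}

\section{Discussion}

The number $2p$ is the largest number of critical points of a nonconstant trigonometric polynomial of degree $p$. Our proof and the original one both end with the fact that a nonzero polynomial has no more zeros than its degree. The saving lies in what comes before. Leaving the $c_i$ unspecified removes the matrix calculus and the expansion of the other layers. Passing to $H$ and to the angle removes the fixed-point equation, the division of coordinates and the pairing of opposite orientations, so that the roots of Sec.~\ref{sec:lost} need no separate treatment.

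The two cases of the proposition are the only ones in which the bound holds for all data. Indeed, let $p\ge2$ and pad the inputs of the extremal example with one or more zero coordinates. The $2p$ roots remain, and both unit vectors along a new axis are roots too, since $\vv=0$ there. This is a statement about the roots of \eqref{eq:Q}. Like the original proposition, our result does not say which roots the training reaches, and it does not settle the conjecture of \citet{zhou2022} on the number of orientations seen in higher-dimensional experiments.

\begin{thebibliography}{99}

\bibitem[Cartwright and Sturmfels(2013)]{cartwright2013}
D.~Cartwright and B.~Sturmfels. The number of eigenvalues of a tensor. \emph{Linear Algebra and its Applications}, 438:942--952, 2013.

\bibitem[Chen et~al.(2023)]{chen2023}
Z.~Chen, Y.~Li, T.~Luo, Z.~Zhou and Z.-Q.~J. Xu. Phase diagram of initial condensation for two-layer neural networks. arXiv:2303.06561, 2023.

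\bibitem[Kozhasov(2017)]{kozhasov2017}
K.~Kozhasov. On fully real eigenconfigurations of tensors. arXiv:1707.04005, 2017.

\bibitem[Kumar and Haupt(2024a)]{kumar2024a}
A.~Kumar and J.~Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. arXiv:2402.09226, 2024.

\bibitem[Kumar and Haupt(2024b)]{kumar2024b}
A.~Kumar and J.~Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

\bibitem[Luo et~al.(2021)]{luo2021}
T.~Luo, Z.-Q.~J. Xu, Z.~Ma and Y.~Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Maccioni(2016)]{maccioni2016}
M.~Maccioni. The number of real eigenvectors of a real polynomial. arXiv:1606.04737, 2016.

\bibitem[Maennel et~al.(2018)]{maennel2018}
H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

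\bibitem[Xu et~al.(2025)]{xu2025}
Z.-Q.~J. Xu, Y.~Zhang and Z.~Zhou. An overview of condensation phenomenon in deep learning. arXiv:2504.09484, 2025.

\bibitem[Xu et~al.(2026)]{xu2026}
C.~Xu, P.~Lin, Z.~Zhou and Z.-Q.~J. Xu. Weight decay and neuron condensation: A three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.

\bibitem[Zhou et~al.(2022)]{zhou2022}
H.~Zhou, Q.~Zhou, T.~Luo, Y.~Zhang and Z.-Q.~J. Xu. Towards understanding the condensation of neural networks at initial training. \emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2105.11686.

\end{thebibliography}

\appendix
\section{Appendix: The coefficients under vanishing initialization}\label{app:limit}

We verify the form of the $c_i$ used in Remark~\ref{rmk:shared}. Let $\vtheta=\varepsilon\hat{\vtheta}$ with $\hat{\vtheta}$ fixed and $\varepsilon\to0$. For $l\ge1$, induction on $l$ shows that $\vx_i^{[l]}$ tends to $\vx_*^{[l]}=(\sigma(0),\dots,\sigma(0),1)$, which depends neither on $i$ nor on $\hat{\vtheta}$. So for $l>k$, Assumption~\ref{as:taylor} shows that entry $(s,t)$ of the Jacobian of layer $l$ on sample $i$ is
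\[
\sigma'\bigl(\varepsilon\hat{\mW}^{[l]}_s\vx_i^{[l-1]}\bigr)\,\varepsilon\hat W^{[l]}_{st}
=\varepsilon^p\Bigl(p\kappa\,\bigl(\hat{\mW}^{[l]}_s\vx_*^{[l-1]}\bigr)^{p-1}\hat W^{[l]}_{st}+o(1)\Bigr),
\]
where $\hat{\mW}^{[l]}_s$ denotes row $s$. Multiplying these $L-k$ Jacobians and the output weights $\varepsilon(\hat a_1,\dots,\hat a_{m_L})$ gives
\[
c_i=\frac{e_i}{n}\,\frac{\partial f_{\vtheta}(\vx_i)}{\partial h_i}
=\frac{e_i}{n}\,\varepsilon^{1+p(L-k)}\bigl(\hat b_j+o(1)\bigr),
\]
where $\hat b_j$ depends only on $j$ and on the part of $\hat{\vtheta}$ after layer $k$. When $\hat b_j\neq0$, we thus have $c_i=(1+o(1))\,b\,e_i/n$ with $b=\varepsilon^{1+p(L-k)}\hat b_j$, a number independent of the sample and of the orientation $\vu$.

\end{document}
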